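# BLACK-BOX COMPOSITE FUNCTIONS WITH FEW COMPONENTS: NEARLY THE SMOOTH COMPLEXITY IN HIGH DIMENSION, WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of $f=h(F)$, where $F:\mathbb R^n\to\mathbb R^\ell$ has a bounded, Lipschitz continuous Jacobian and $h$ is an arbitrary Lipschitz function. Neither $h$ nor $F$ is accessible, and no smoothing function is given. Only exact values of $f$, and upper bounds on $\ell$ and on the Lipschitz constants, are available.

We show that a deterministic method finds an $(\epsilon,\epsilon)$-Goldstein stationary point in $n\epsilon^{-2}+(\ell/\epsilon)^{\mathcal O(\ell)}$ evaluations, up to a factor polynomial in $\ell$ and $\log(1/\epsilon)$. It uses fixed sample sets whose existence is proved non-constructively. With random samples, the bound becomes $n\epsilon^{-2}+\epsilon^{-4}$ with high probability, up to a factor of the same kind.

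For deterministic methods, the term $n\epsilon^{-2}$ is necessary in high dimension, and a term $\epsilon^{-\Omega(\ell)}$ is necessary when $3\le\ell\le n$. For fixed $\ell$ and $n$ above a power of $1/\epsilon$, these non-smooth, non-convex black boxes therefore have the same deterministic complexity as smooth functions, up to logarithms.

**Keywords:** Derivative-free optimization, worst case complexity, composite functions, Goldstein stationarity, subspace methods.

**AMS Subject Classification (2020):** 90C56, 90C60, 49J52.

## 1. Introduction

**1.1. Composite functions in DFO.** In derivative-free optimization (DFO), non-smoothness often arises when a few smooth outputs $F(x)$ of a simulation are combined by a non-smooth rule $h$. The rule may involve maxima, minima, thresholds, or interpolated tables, and it need not be convex.

Garmanjani, Júdice, and Vicente [10] analyzed the worst case complexity (WCC) of two trust-region approaches to such problems. If $h$ is known and convex and $F$ can be evaluated, the power $\epsilon^{-2}$ of the smooth case is retained. Davar and Grapiglia [5] later reduced the cost to $\mathcal O(n\epsilon^{-2})$ evaluations of $F$. Without convexity, the approach of [10] requires a smoothing function of $f$, and its bound is of the order of $n^{5/2}\epsilon^{-3}$, up to logarithms. Manifold sampling [15] handles certain non-convex $h$, but it also needs access to $h$ and $F$.

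These results suggest that the smooth rate depends on convexity and on access to the structure. We show that, in high dimension, it depends on neither.

**1.2. Worst case complexity for non-smooth black boxes.** For a locally Lipschitz function $f$, with Clarke subdifferential $\partial f$ [4], let
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y).$$
This set is compact and convex. A point $x$ is *$(\delta,\epsilon)$-Goldstein stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$, see [11, 20]. Unlike the two measures used in [10], this one refers to $f$ alone. If $\nabla f$ is $L$-Lipschitz, it implies $\|\nabla f(x)\|\le\epsilon+L\delta$.

Kornowski and Shamir [14] find such a point with $\mathcal O(n\delta^{-1}\epsilon^{-3})$ values of a Lipschitz function, using randomization. For $\delta=\epsilon$ this is $\mathcal O(n\epsilon^{-4})$. Deterministic methods need exponentially many evaluations in $n$ on the full Lipschitz class, as shown by Ding and Yuan [7] and by Kornowski [13]. Kong and Lewis [12] avoid this obstruction using subgradients and a bound on a modulus of non-convexity. We have neither, since $h$ is an arbitrary Lipschitz function. To our knowledge, the best bounds previously applicable to our problem are the one of [14] and, for deterministic methods, the bound $(1/\epsilon)^{\mathcal O(n)}$ of [7].

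When $F$ is linear, $f$ is a ridge function. Such functions have been optimized by random embeddings [18] and, under smoothness and non-degeneracy conditions, recovered from values [9]. In our setting the relevant subspace moves with $x$, and $h$ may reveal parts of it only on very small sets.

**1.3. The contribution of this paper.** Let $G$ and $L$ be the first and second order Lipschitz constants of Assumption 2.1 below, and let $D$ bound $f(x_0)-\inf f$. Define
$$I=1+\frac{D}{\delta\epsilon}+\frac{LD}{\epsilon^2}. \tag{1}$$
For $\delta=\epsilon/L$, this is the order of the iteration bound of the gradient method on smooth functions. We prove three results on the number of exact values of $f$ needed to reach $(\delta,\epsilon)$-Goldstein stationarity, given $\ell$, $G$, and $L$.

First, a deterministic method needs at most
$$\tilde{\mathcal O}\Big(\big[\,n+(2\ell G/\epsilon)^{c\ell}\,\big]\,I\Big)$$
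values, where $c$ is an absolute constant (Theorem 4.2). The cost of non-smoothness is thus added to $n$ rather than multiplied by it.

Second, with random samples the bracket becomes $n+G^2/\epsilon^2$, up to a further logarithm (Theorem 4.3). For $\delta\le\epsilon/L$, the corresponding factor in [14] is the product $nG^2/\epsilon^2$.

Third, the deterministic bound is optimal up to logarithms for fixed $\ell$ and large $n$, and its exponential dependence on $\ell$ cannot be avoided. The precise parameter ranges are given in Section 5.

The method works mostly in a subspace of dimension $\mathcal O(\ell\log(2\ell G/\epsilon))$, where it looks for places at which $f$ is nearly linear. It samples the whole space only when the subspace offers no descent. That sample either confirms stationarity or leads to a direction that is missing from the subspace. Both conclusions concern events of non-negligible probability, so that $\tilde{\mathcal O}(n)$ points, plus a number independent of $n$, are enough.

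Several ingredients have known origins.

- A Lipschitz function is nearly affine around the midpoint of an almost steepest chord, see Fitzpatrick [8] and Bates et al. [1]. We give an algorithmic version that also controls one directional slope.
- Directions are found from a thresholded second moment matrix, as in principal Hessian directions [16] and filtered PCA [3]. We add a search over scales, which yields an eigenvalue of order $1/(\ell\log(2\ell G/\epsilon))$ for every Lipschitz $h$. This is what keeps extra powers of $1/\epsilon$ away from $n$.
- Cutting planes were used to compute Goldstein descent directions by Davis et al. [6].

Section 2 states the assumption and constructs the sample sets. Section 3 shows how to build and certify linear models and how to improve the subspace. The method is analyzed in Section 4, lower bounds are given in Section 5, and Section 6 concludes.

Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $B(x;\Delta)$ is a closed ball. The letters $c$ and $C$ denote positive absolute constants. The notation $\tilde{\mathcal O}$ hides a factor polynomial in $\ell$ and $\log(2G/\epsilon)$, of absolute degree. It hides no dependence on $n$.

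## 2. Hidden structure and sample sets

The composite structure is only needed locally.

**Assumption 2.1.** *The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $f(x_0)-\inf f\le D$. For every $x$ with $f(x)\le f(x_0)$, there are a $1$-Lipschitz function $h:\mathbb R^\ell\to\mathbb R$ and a $C^1$ map $F$ such that $f=h(F)$ on $B(x;\delta)$. On this ball, the Jacobian $J$ of $F$ is $L$-Lipschitz and satisfies $\|J\|\le G$.*

The Lipschitz constant of $h$ has been absorbed into $F$, and we take $L>0$. The pair $(h,F)$ may depend on $x$. For instance, for a sum of absolute values of smooth functions, the terms that do not change sign in the ball can be merged into a single component.

Let $0<\epsilon\le G$. Dividing $f$, $\epsilon$, $L$, and $D$ by $G$ leaves (1) unchanged. **In the algorithms and in their analysis we therefore take $G=1$.** We set
$$\theta=\frac{\epsilon}{20},\quad T=\Big\lceil\log\frac{50\sqrt\ell}{\theta}\Big\rceil,\quad \gamma=\frac1{500\,\ell T},\quad \eta=\frac{\gamma\theta}{2\sqrt\ell},\quad \Delta=\min\Big\{\frac\delta2,\frac{\eta}{2L}\Big\}. \tag{2}$$

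Throughout, $Z$ is a standard Gaussian vector. For a sample $z_1,\dots,z_N\in\mathbb R^p$, we write $\hat{\mathbb E}[\Phi(z)]=N^{-1}\sum_i\Phi(z_i)$.

**Definition 2.1.** *A sample is accurate for $\Phi:\mathbb R^p\to[0,1]$ if $\|\hat{\mathbb E}[zz^\top]-I_p\|\le\gamma$ and*
$$\big|\hat{\mathbb E}[\Phi(z)]-\mathbb E[\Phi(Z)]\big|\le\gamma,\qquad \big\|\hat{\mathbb E}[\Phi(z)zz^\top]-\mathbb E[\Phi(Z)ZZ^\top]\big\|\le\gamma .$$

The first condition implies $\|z_i\|^2\le2N$ for all $i$, and $\hat{\mathbb E}\|z\|^2\le2p$.

Let $\mathcal R(p,q,\Lambda)$ be the class of $\Lambda$-Lipschitz functions $\mathbb R^p\to[0,1]$ that depend only on the orthogonal projection onto some subspace of dimension at most $q$.

**Lemma 2.1.** *(a) Given a measurable $\Phi:\mathbb R^p\to[0,1]$ and $\alpha\in(0,1)$, a sample of at least $C\gamma^{-2}(p+\log(1/\alpha))$ independent Gaussian points is accurate for $\Phi$ with probability at least $1-\alpha$.*

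*(b) For $q,\Lambda\ge1$, there is a single sample that is accurate for all $\Phi\in\mathcal R(p,q,\Lambda)$ and has size at most*
$$C\gamma^{-4}\big[\,pq\log(q\Lambda/\gamma)+(q\Lambda/\gamma)^{Cq}\,\big].$$

*Proof:* (a) For a unit vector $u$, the variables $\Phi(Z)(u^\top Z)^2$ and $(u^\top Z)^2$ are sub-exponential with absolute constants. Apply Bernstein's inequality at each point of a $1/4$-net of the sphere, of size at most $9^p$, and Hoeffding's inequality to $\Phi(Z)$. The argument holds for any accuracy in $(0,1)$ in place of $\gamma$.

(b) Let $\beta=(\gamma/24)^2$ and $M=2\Lambda\sqrt{q+1}$. We first find a sample such that
$$\|\hat{\mathbb E}[zz^\top]-I_p\|\le\beta,\qquad |\hat{\mathbb E}\Psi-\mathbb E\Psi|\le11\beta\quad\forall\,\Psi\in\mathcal R(p,q+1,2\Lambda). \tag{3}$$
Each such $\Psi$ equals $\varphi(Az)$, where $A\in\mathbb R^{(q+1)\times p}$, $\|A\|_F\le M$, and $\varphi:\mathbb R^{q+1}\to[0,1]$ is $1$-Lipschitz.

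Take a $\beta$-net of this Frobenius ball, of size at most $(3M/\beta)^{(q+1)p}$, and let $A'$ be an element nearest to $A$. Take also a $\beta$-net of $B(0;M/\beta)\subset\mathbb R^{q+1}$, of size $m\le(3M/\beta^2)^{q+1}$. On that ball, let $\varphi'$ be the value of $\varphi$ at the nearest net point (with ties broken by a fixed rule), rounded down to a multiple of $\beta$. Outside the ball, let $\varphi'=0$. There are at most $(2/\beta)^m$ possible functions $\varphi'$, and
$$|\varphi(Az)-\varphi'(A'z)|\le\|(A-A')z\|+2\beta+\beta\|A'z\|/M .$$
The right-hand side has mean at most $5\beta$ under any probability measure whose second moment matrix is at most $2I_p$.

Draw $C\beta^{-2}[(q+1)p\log(3M/\beta)+m\log(2/\beta)]$ Gaussian points. By (a), Hoeffding's inequality, and a union bound, with positive probability the first part of (3) holds and all the functions $\varphi'(A'z)$ have empirical means within $\beta$ of their expectations. This gives (3), with the stated sample size.

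Now let $\Phi\in\mathcal R(p,q,\Lambda)$ and $\|u\|=1$. Write
$$(u^\top z)^2=\beta^{-1/2}\omega(z)+\tau(z),\qquad \omega(z)=\min\{\beta^{1/2}(u^\top z)^2,1\}.$$
The function $\omega$ is $1$-Lipschitz, so (3) applies to $\Phi$, $\omega$, and $\Phi\omega$. Since $0\le\tau(z)\le\sqrt\beta\,(u^\top z)^4/4$, we have $\mathbb E\tau\le\sqrt\beta$. By (3), $\hat{\mathbb E}\tau\le\mathbb E\tau+\beta+11\sqrt\beta\le13\sqrt\beta$. Therefore
$$\big|\hat{\mathbb E}[\Phi\,(u^\top z)^2]-\mathbb E[\Phi\,(u^\top Z)^2]\big|\le11\sqrt\beta+13\sqrt\beta=\gamma. \qquad\blacksquare$$

Note that $\Lambda$ enters the coefficient of $p$ only through a logarithm.

The *deterministic variant* of our method uses, in each dimension $p$, the sample of part (b) with $q=\ell+1$ and $\Lambda=3/\theta$. These samples do not depend on $f$. The *randomized variant* draws a new Gaussian sample each time one is needed. In both variants $N_p\ge p$ denotes the sample size in dimension $p$.

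## 3. Linear models of Lipschitz functions

In this section we fix a point $x$ with $f(x)\le f(x_0)$ and a pair $(h,F)$ given by Assumption 2.1. The pair is used only in the analysis. The function $f$ is $1$-Lipschitz on $B(x;2\Delta)$. We also fix a subspace $W$ of dimension $k\ge1$ and a matrix $U$ whose columns are an orthonormal basis of $W$. Let $P=UU^\top$ and $Q=I_n-P$.

A *model* consists of a center $y$, a scale $\sigma>0$, a value $\bar f$, and a gradient $g\in W$. Its residual is
$$r(z)=\frac{f(y+\sigma z)-\bar f}{\sigma}-g^\top z .$$

**3.1. Building a model in a subspace.** When a direction $e$ fails to give descent, we look for a model whose gradient accounts for the failure. The procedure keeps a chord $[a,b]$ and guesses a gradient from it. Any point that contradicts the guess provides a better chord.

**Algorithm 3.1. Model building**

**Input:** A unit vector $e\in W$ such that $f(x+\Delta e)>f(x)-\epsilon\Delta/8$. Let $R=10\sqrt k$.

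**Step 1 (initial chord):** Start from $[a,b]=[x,x+\Delta e]$. Bisect, keeping a half over which the increment of $f$ is largest, until $\|b-a\|\le\Delta/(100N_n)$.

**Step 2 (trial model):** Set
$$\lambda=\frac{\|b-a\|}2,\qquad d=\frac{b-a}{2\lambda},\qquad S=\frac{f(b)-f(a)}{2\lambda}+\frac\epsilon4\,e^\top d .$$
Let $\mu$ be the largest positive solution of $\mu+\|d-e\|^2/\mu=S$, and let $\nu=2/\mu$. Define a model by
$$y=\frac{a+b}2,\quad \sigma=\frac{\theta\lambda}{(\mu+\nu)R^2},\quad \bar f=\frac{f(a)+f(b)}2,\quad g=(\mu+\nu)d-\Big(\nu+\frac\epsilon4\Big)e .$$

**Step 3 (test in the subspace):** Take a sample in $\mathbb R^k$. Evaluate $r$ at the points $Uz_i$ with $\|z_i\|\le R$ and, if $g\ne0$, at $\pm g/\|g\|$. If $|r|\le\theta$ at all these points, return the model.

**Step 4 (new chord):** Choose a tested point $z$ with $|r(z)|>\theta$. If $r(z)>\theta$, replace $b$ by $y+\sigma z$. Otherwise, replace $a$ by $y+\sigma z$. Go to Step 2.

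**Lemma 3.1.** *Algorithm 3.1 is well defined and stops after $\mathcal O(k\epsilon^{-2}\log(2/\epsilon))$ executions of Step 3, whatever the samples. The returned model satisfies*
$$\|g\|\le2,\qquad g^\top e\ge-\epsilon/4,\qquad \|y-x\|\le1.02\,\Delta,\qquad \sigma\le\Delta/(200N_n).$$

*Proof:* After Step 1 we have $d=e$ and $\mu=S\ge\epsilon/8$. Suppose that $\mu$ is defined for the current chord. As $\sigma R\le\lambda/2$, the next chord has length between $\lambda/2$ and $3\lambda/2$, and its midpoint is within $\lambda$ of $y$. The half-lengths thus shrink by a factor $3/4$ or better, and the midpoint moves by at most $4\Delta/(200N_n)$ in total. This proves the bounds on $y$ and $\sigma$ and keeps all points in $B(x;2\Delta)$. In particular, $\mu\le S\le5/4$.

We show that Step 4 increases $\mu$. Let $s=\mu+\nu$ and $\psi(w)=f(w)+(\nu+\epsilon/4)e^\top w$. The equation for $\mu$ reads $S=\mu+\nu(1-e^\top d)$, and so $\psi(b)-\psi(a)=2\lambda s$. For $w=y+\sigma z$ with $\|z\|\le R$, the definition of the model gives
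$$\psi(w)-\psi(a)=s(\lambda+\sigma d^\top z)+\sigma r(z).$$
On the other hand, by concavity of the square root,
$$\|w-a\|=\|\lambda d+\sigma z\|\le\lambda+\sigma d^\top z+\frac{\sigma^2R^2}{2\lambda}=\lambda+\sigma d^\top z+\frac{\sigma\theta}{2s}.$$
If $r(z)>\theta$, these two relations and $\|w-a\|\le3\lambda/2$ yield
$$\frac{\psi(w)-\psi(a)}{\|w-a\|}\ge s+\xi,\qquad \xi=\frac{\sigma\theta}{3\lambda}=\frac{\theta^2}{3sR^2}.$$
If $r(z)<-\theta$, the same bound holds for the chord $[w,b]$, because $\psi(b)-\psi(w)=s(\lambda-\sigma d^\top z)-\sigma r(z)$. In both cases the new quantities $S'$ and $d'$ satisfy
$$S'\ge\mu+\xi+\frac{\|d'-e\|^2}{\mu}\ge(\mu+\xi)+\frac{\|d'-e\|^2}{\mu+\xi}.$$
Hence the new root $\mu'$ exists and $\mu'\ge\mu+\xi$. Since $s\mu=\mu^2+2\le4$, we obtain $\mu'\ge(1+\theta^2/(12R^2))\mu$. The number of executions is then bounded using $\epsilon/8\le\mu\le5/4$.

At termination, the test at $\pm g/\|g\|$ and Lipschitz continuity give $\|g\|\le1+\theta$. The vector $\tilde g=g+\epsilon e/4$ thus has norm at most $2$. Expanding $\|\tilde g+\nu e\|^2=(\mu+\nu)^2$, we find
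$$2\nu\,\tilde g^\top e=\mu^2+4-\|\tilde g\|^2>0,$$
and so $g^\top e\ge-\epsilon/4$. ∎

**3.2. Certifying a model.** Consider a model returned by Algorithm 3.1. Linearizing $F$ at its center gives a function defined on all of $\mathbb R^n$,
$$\tilde r(z)=\frac{h(F(y)+\sigma J(y)z)-\bar f}{\sigma}-g^\top z .$$
If $\|z\|^2\le100N_n$, then $y+\sigma z\in B(x;2\Delta)$ and
$$|r(z)-\tilde r(z)|\le L\sigma\|z\|^2/2\le L\Delta/4\le\gamma\theta. \tag{4}$$

We measure residuals through the cutoff
$$\chi(t)=\min\{1,\max\{0,|t|/\theta-2\}\}.$$
It is $(1/\theta)$-Lipschitz, vanishes for $|t|\le2\theta$, and equals $1$ for $|t|\ge3\theta$.

Every sample in this paper is used to evaluate $r$ at points $Az_i$, for some matrix $A$ with $\|A\|\le1$. We call such a use *valid* if the sample is accurate for $z\mapsto\chi(\tilde r(Az))$. For a returned model, this function lies in $\mathcal R(p,\ell+1,3/\theta)$. In the deterministic variant, all uses involving returned models are therefore valid.

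A model is called *certified* if, for a sample in $\mathbb R^n$,
$$\hat{\mathbb E}[\chi(r(z))]\le1/5. \tag{5}$$
A certified model can be wrong on a fifth of the sample. Its gradient is nevertheless reliable.

**Lemma 3.2.** *If a returned model satisfies (5) and this use of the sample is valid, then $\operatorname{dist}(g,\partial_\delta f(x))\le7\theta$.*

*Proof:* By (4) and accuracy,
$$\mathbb P(|\tilde r(Z)|\ge3\theta)\le\mathbb E[\chi(\tilde r(Z))]\le1/5+2\gamma\le0.21 .$$
Let $u$ be a unit vector. By Pinsker's inequality, the laws of $Z$ and $Z+u$ are within $1/2$ in total variation. Hence $\mathbb P(|\tilde r(Z+u)|\ge3\theta)\le0.71$. Also, $\mathbb P(\|Z\|>4\sqrt n)\le1/16$.

The three probabilities add up to less than one. Thus there is a $z$ with $\|z\|\le4\sqrt n$ such that $|\tilde r|<3\theta$ at both $z$ and $z+u$. By (4),
$$f(y+\sigma z+\sigma u)-f(y+\sigma z)\ge\sigma(g^\top u-7\theta).$$
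Lebourg's mean value theorem [4, Theorem 2.3.7] gives $\zeta\in\partial_\delta f(x)$ with $\zeta^\top u\ge g^\top u-7\theta$. Since $u$ is arbitrary and $\partial_\delta f(x)$ is compact and convex, the result follows by separation. ∎

**3.3. Improving the subspace.** If (5) fails, the model fits $f$ along $W$ but not in the whole space. Shrinking the sample towards $W$ interpolates between these two situations. At some intermediate scale, the points with large residuals must be unusually spread along a direction on which $f$ depends.

**Algorithm 3.2. Subspace improvement**

**Step 1:** For each $t\in\mathcal T=\{-j/(32\ell T):j=0,\dots,32\ell T^2\}$, take a sample in $\mathbb R^n$ and compute
$$\hat H_t=\hat{\mathbb E}\big[\chi\big(r(Pz+\mathrm e^tQz)\big)\,(zz^\top-I_n)\big].$$

**Step 2:** Maximize $v^\top\hat H_tv$ over $t\in\mathcal T$ and unit vectors $v\in W^\perp$. Return $W^+=W+\operatorname{span}\{v\}$.

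Progress is measured by the part of the Jacobian that $W$ misses:
$$\mathcal V(W)=\det\big(I_\ell+\eta^{-2}BB^\top\big),\qquad B=J(x)Q .$$
Clearly $1\le\mathcal V(W)\le(1+\eta^{-2})^\ell$.

**Lemma 3.3.** *Suppose that a model returned by Algorithm 3.1 violates (5), and that all uses of samples with this model are valid. Then $W\ne\mathbb R^n$, and Algorithm 3.2 gives $\mathcal V(W^+)\le\frac34\mathcal V(W)$.*

*Proof:* Let $V\subset W^\perp$ be spanned by the right singular vectors of $B$ with singular values at least $\eta$. Let $\Pi$ be the projector onto $V$, and let $\ell'=\dim V\le\ell$. For $t\le0$, define
$$\Phi_t(z)=\chi\big(\tilde r(Pz+\mathrm e^tQz)\big),\qquad \Phi_t^*(z)=\chi\big(\tilde r(Pz+\mathrm e^t\Pi z)\big),\qquad \pi(t)=\mathbb E[\Phi^*_t(Z)].$$
The matrix $J(y)(Q-\Pi)$ has rank at most $\ell$ and norm at most $\eta+L\|y-x\|\le2\eta$. Since $g\in W$, it follows that
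$$\big(\mathbb E|\Phi_t(Z)-\Phi_t^*(Z)|^2\big)^{1/2}\le2\eta\sqrt\ell/\theta=\gamma. \tag{6}$$

*The function $\pi$ increases by a constant amount.* The failure of (5), together with (4), accuracy, and (6), gives $\pi(0)>1/5-3\gamma$.

In the last execution of Step 3 of Algorithm 3.1, the fraction of sample points with $\|z_i\|>R$ was at most $2k/R^2=1/50$. At all the others, $\chi(\tilde r(Uz_i))=0$ by (4). Hence $\mathbb E[\chi(\tilde r(PZ))]\le1/50+\gamma$, and
$$\pi(-T)\le\frac1{50}+\gamma+\frac{\mathrm e^{-T}\sqrt\ell}{\theta}\le\frac1{25}+\gamma .$$
Thus $\pi(0)-\pi(-T)\ge1/8$. In particular $\ell'\ge1$, and $W\neq\mathbb R^n$.

*Some scale has a large eigenvalue.* The vectors $PZ$ and $\Pi Z$ are independent. Differentiating the Gaussian density of $\mathrm e^t\Pi Z$ with respect to $t$ gives
$$\pi'(t)=\mathbb E\big[\Phi^*_t(Z)(X-\ell')\big],\qquad \pi''(t)=\mathbb E\big[\Phi_t^*(Z)\big((X-\ell')^2-2X\big)\big],$$
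where $X=\|\Pi Z\|^2$. No smoothness of $h$ is used here. Both $(X-\ell')^2$ and $2X$ are non-negative with mean $2\ell'$, and so $|\pi''|\le2\ell$. We have $\pi'\ge1/(8T)$ somewhere in $[-T,0]$, and therefore $\pi'\ge1/(16T)$ at some point of $\mathcal T$.

Let $H_t=\mathbb E[\Phi_t^*(Z)(ZZ^\top-I_n)]$. Then $\operatorname{tr}(\Pi H_t\Pi)=\pi'(t)$, which implies
$$\kappa:=\max\{u^\top H_tu:\ t\in\mathcal T,\ u\in W^\perp,\ \|u\|=1\}\ge\frac1{16\ell T}\ge28\gamma. \tag{7}$$
Moreover, $(Q-\Pi)Z$ is independent of $(PZ,\Pi Z)$, and so
$$u^\top H_tu=(\Pi u)^\top H_t(\Pi u)\le\kappa\|\Pi u\|^2\qquad\forall\,u\in W^\perp,\ t\in\mathcal T. \tag{8}$$

*The computed direction is correlated with $V$.* Let $\|u\|=1$. We pass from $u^\top\hat H_tu$ to $u^\top H_tu$ in three steps.

- Replacing $r$ by $\tilde r$ changes the value by at most $3\gamma$, by (4).
- Replacing $\hat{\mathbb E}$ by $\mathbb E$ changes it by at most $2\gamma$, by accuracy.
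- Replacing $\Phi_t$ by $\Phi_t^*$ changes it by at most $\sqrt2\gamma$, by (6) and the Cauchy–Schwarz inequality.

Thus $\|\hat H_t-H_t\|\le7\gamma$. By (7), the maximizing pair $(t,v)$ satisfies $v^\top H_tv\ge\kappa-14\gamma\ge\kappa/2$. Then (8) gives $\|\Pi v\|^2\ge1/2$.

*The determinant decreases.* Passing to $W^+$ replaces $BB^\top$ by $BB^\top-Bvv^\top B^\top$. The singular value decomposition shows that $B^\top(\eta^2I_\ell+BB^\top)^{-1}B\succeq\Pi/2$. By the determinant formula for rank-one updates,
$$\frac{\mathcal V(W^+)}{\mathcal V(W)}=1-v^\top B^\top(\eta^2I_\ell+BB^\top)^{-1}Bv\le1-\frac{\|\Pi v\|^2}2\le\frac34. \qquad\blacksquare$$

## 4. A subspace method for hidden composite functions

**4.1. The algorithm.** The trust-region radius is kept at the value $\Delta$ in (2). Trial directions are generated by the ellipsoid method in $W$.

To *cut* an ellipsoid $\mathcal E\subset W$ with center $w$ by a nonzero vector $g\in W$ means to replace it by the smallest ellipsoid containing $\{w'\in\mathcal E:g^\top w'\le g^\top w\}$. As is well known, this multiplies the $k$-dimensional volume by at most $\mathrm e^{-1/(2k+2)}$.

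**Algorithm 4.1. Derivative-free subspace method**

**Initialization:** Set $x=x_0$.

**Step 0 (new iterate):** Let $W$ be the span of the first coordinate vector.

**Step 1 (new subspace):** Empty the list of models. Let $\mathcal E$ be the unit ball of $W$.

**Step 2 (step calculation):** While the center $w$ of $\mathcal E$ has $\|w\|>1$, cut $\mathcal E$ by $w$. Then choose a unit vector $e\in W$ such that $w=\|w\|e$.

**Step 3 (acceptance of the trial point):** If $f(x+\Delta e)\le f(x)-\epsilon\Delta/8$, replace $x$ by $x+\Delta e$ and go to Step 0.

**Step 4 (new model):** Apply Algorithm 3.1 to $e$ and add the resulting model to the list. If the convex hull of the listed gradients does not meet $B(0;\epsilon/2)$, cut $\mathcal E$ by the new gradient and go to Step 2.

**Step 5 (criticality step):** Using Carathéodory's theorem, select at most $k+1$ listed models whose gradients have a convex combination of norm at most $\epsilon/2$. If all of them satisfy (5), stop and return $x$.

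**Step 6 (subspace improvement):** Apply Algorithm 3.2 to a model that violates (5). Replace $W$ by $W^+$ and go to Step 1.

Once the samples are given, the internal work consists of ellipsoid updates, projections onto polytopes, and symmetric eigenvalue problems.

**4.2. Global convergence.** We first bound the work spent in one subspace.

**Lemma 4.1.** *After Step 1, at most $2k(k+1)\log(16/\epsilon)$ cuts are made before a trial point is accepted or Step 5 is reached.*

*Proof:* Suppose that $j$ cuts have been made. The convex hull of the gradients used in them misses $B(0;\epsilon/2)$. So there is a unit vector $u\in W$ with $g^\top u<-\epsilon/2$ for all these gradients.

Consider the ball of $W$ with center $(1-\epsilon/16)u$ and radius $\epsilon/16$. It lies in the unit ball, so it survives the cuts of Step 2. Its points $w'$ are within $\epsilon/8$ of $u$. For a cut of Step 4, made at a center $w$, Lemma 3.1 gives
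$$g^\top w'<-\epsilon/2+2\cdot\epsilon/8=-\epsilon/4\le g^\top w .$$
The ball survives these cuts as well. Comparing volumes, $(\epsilon/16)^k\le \mathrm e^{-j/(2k+2)}$. ∎

**Theorem 4.1.** *Let Assumption 2.1 hold. Suppose that all uses of samples with returned models are valid, as is always the case in the deterministic variant. Then Algorithm 4.1 accepts at most $8D/(\epsilon\Delta)$ trial points. At each iterate, both the number of subspaces and their dimensions are at most*
$$K=1+4\ell\log(1+\eta^{-2}).$$
*The algorithm stops at a $(\delta,\epsilon)$-Goldstein stationary point.*

*Proof:* Each accepted point reduces $f$ by at least $\epsilon\Delta/8$, which gives the first bound. At a fixed iterate, Lemma 3.3 and the bounds on $\mathcal V$ allow at most $\ell\log(1+\eta^{-2})/\log(4/3)\le K-1$ executions of Step 6. By Lemmas 3.1 and 4.1, the algorithm therefore stops.

At termination, Lemma 3.2 puts each selected gradient within $7\theta$ of the convex set $\partial_\delta f(x)$. The same holds for their convex combinations, and so
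$$\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon/2+7\theta<\epsilon. \qquad\blacksquare$$

If the deterministic variant is run with tolerances $(\delta_j,\epsilon_j)\to(0,0)$, where $\delta_j\le\delta$, every limit point of its outputs is Clarke stationary. This follows from the upper semicontinuity and convexity of $\partial f$. No gradient consistency condition is involved.

**4.3. Worst case complexity.** We now count evaluations, and state the results for general $G$. Recall that $I$ is given by (1).

**Theorem 4.2.** *Let Assumption 2.1 hold, let $0<\epsilon\le G$, and let $\ell$, $G$, and $L$ be known. The deterministic variant of Algorithm 4.1 returns a $(\delta,\epsilon)$-Goldstein stationary point after at most*
$$\tilde{\mathcal O}\Big(\big[\,n+(2\ell G/\epsilon)^{c\ell}\,\big]\,I\Big)$$
*exact evaluations of $f$, where $c$ is an absolute constant.*

*Proof:* Take $G=1$. The quantities $T$, $1/\gamma$, $\epsilon/\eta$, $K$, and $|\mathcal T|$ are all $\tilde{\mathcal O}(1)$. By Theorem 4.1 and (2), the total number of subspaces is $\tilde{\mathcal O}(I)$.

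In each subspace, Lemma 4.1 allows $\tilde{\mathcal O}(1)$ trial points and calls of Algorithm 3.1. By Lemma 3.1, a call costs $\mathcal O(\log(2N_n))+\tilde{\mathcal O}(\epsilon^{-2}N_k)$ evaluations. Steps 5 and 6 cost at most $(k+1+|\mathcal T|)N_n$ evaluations. The total is
$$\tilde{\mathcal O}\Big(\big[\,N_n+\epsilon^{-2}\max_{k\le K}N_k\,\big]\,I\Big). \tag{9}$$
Lemma 2.1(b) gives $N_p=\tilde{\mathcal O}(p+(2\ell/\epsilon)^{C\ell})$, and the result follows. ∎

**Theorem 4.3.** *In the setting of Theorem 4.2, let also $D$ be known and $\alpha\in(0,1)$. With suitable sample sizes and with probability at least $1-\alpha$, the randomized variant returns a $(\delta,\epsilon)$-Goldstein stationary point after at most*
$$\tilde{\mathcal O}\Big(\big[\,n+G^2/\epsilon^2\,\big]\,I\,\log(2I/\alpha)\Big)$$
*exact evaluations of $f$.*

*Proof:* Take $G=1$. The preceding count shows that, as long as all uses are valid, the algorithm draws at most $M=\tilde{\mathcal O}(\epsilon^{-2}I)$ samples. This number does not depend on the sample sizes. Choose $N_p=\lceil C\gamma^{-2}(p+\log(M/\alpha))\rceil$.

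The function $\chi(\tilde r(A\,\cdot))$ associated with a use is determined before its sample is drawn. By Lemma 2.1(a), each use is valid with conditional probability at least $1-\alpha/M$. With probability at least $1-\alpha$, there is thus no invalid use among the first $M$. On this event, Theorem 4.1 and (9) apply. ∎

## 5. Lower bounds

This section concerns arbitrary deterministic methods that use exact values of $f$ and must return a $(\delta,\epsilon)$-Goldstein stationary point for every function satisfying Assumption 2.1.

The term $n\epsilon^{-2}$ is already needed for smooth functions. Lower bounds of this order, in various parameter ranges, are given in [17, 19]. We include a short derivation for the range needed here, and claim no novelty for it.

**Proposition 5.1.** *Let $G\ge2\sqrt{LD}$, $\delta\le\epsilon/L$, $\epsilon^2\le cLD$, and $n\ge C(LD/\epsilon^2)\log(LD/\epsilon^2)$, for suitable absolute constants. For any $\ell\ge1$, every deterministic method needs $\Omega(nLD/\epsilon^2)$ evaluations in the worst case.*

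*Proof:* We use the construction of Carmon, Duchi, Hinder, and Sidford [2] for unbounded queries. For $m\ge1$, let $\varrho(x)=x/\sqrt{1+\|x\|^2/(230^2m)}$. They exhibit $\varphi_m:\mathbb R^m\to\mathbb R$ such that, for all orthonormal $u_1,\dots,u_m$, the function
$$\hat f(x)=\varphi_m\big(u_1^\top\varrho(x),\dots,u_m^\top\varrho(x)\big)+\|x\|^2/10$$
has the following properties.

1. The gradient of $\hat f$ is Lipschitz with an absolute constant, and $\hat f(0)-\inf\hat f\le12m$.
2. If $|u_m^\top\varrho(x)|<1/2$, then $\|\nabla\hat f(x)\|>1/2$.
3. If $|w_i|<1/2$ for all $i\ge j$, then $\varphi_m(w)=\varphi_m(w_1,\dots,w_j,0,\dots,0)$.

Count the output as a query, and divide the first $m\lfloor n/4\rfloor$ queries into $m$ consecutive blocks of equal size. In block $j$, answer as if $u_i^\top\varrho(x)=0$ for all $i\ge j$.

At the end of block $j$, choose a unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to the queries of that block, such that $|u_j^\top\varrho(x)|<1/2$ for all earlier queries. This is possible when $n\ge Cm\log(2m)$. Indeed, the orthogonality conditions leave a subspace of dimension at least $n/2$. A random unit vector in it violates each of the fewer than $mn$ remaining conditions with probability at most $2\exp(-n/(16\cdot230^2m))$.

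By property 3, all the answers are values of the resulting $\hat f$. By property 2, $\|\nabla\hat f\|>1/2$ at all these queries. Rescale the argument and the values so that the gradient is $L$-Lipschitz and has norm larger than $2\epsilon$ at the queries. The initial gap is then at most $Cm\epsilon^2/L$, which allows $m=\Theta(LD/\epsilon^2)$. No query is $(\delta,\epsilon)$-Goldstein stationary, because $L\delta\le\epsilon$.

Finally, within distance $\delta$ of the initial level set, the gradient norm is at most $\sqrt{2LD}+L\delta\le G$. Assumption 2.1 thus holds with $h(w)=w_1$. ∎

The exponential dependence on $\ell$ is inherited from Lipschitz functions of $\ell$ variables.

**Proposition 5.2.** *Let $3\le\ell\le n$, $\delta<D/G$, and $\epsilon<G/3$. In the worst case, every deterministic method needs more than $E-2$ evaluations, where*
$$E=\Big(\frac{G-\epsilon}{2\epsilon}\Big)^{(\ell-2)/2}.$$

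*Proof:* Consider the $G$-Lipschitz functions $\varphi:\mathbb R^\ell\to\mathbb R$ with initial gap at most $D$. By [7, Theorem 2.2], if $m+1\le E$, no deterministic method finds a $(\delta,\epsilon)$-Goldstein stationary point of every such $\varphi$ within $m$ calls, the first being at the initial point.

The function $f(x)=\varphi(x_1,\dots,x_\ell)$ satisfies Assumption 2.1 with a linear $F$, and $\partial_\delta f(x)=\partial_\delta\varphi(x_1,\dots,x_\ell)\times\{0\}$. A method for $f$ therefore gives a method for $\varphi$ with at most one additional call. ∎

Theorem 4.2 and Proposition 5.1 together determine the complexity in high dimension.

**Corollary 5.1.** *Fix $\ell$, $L$, $D$, and $G\ge2\sqrt{LD}$, and let $\delta=\epsilon/L$. There is an absolute constant $c$ such that, for all sufficiently small $\epsilon$ and all $n\ge(2\ell G/\epsilon)^{c\ell}$, the optimal deterministic WCC under Assumption 2.1 lies between $\Omega(n\epsilon^{-2})$ and $\mathcal O(n\epsilon^{-2}|\log\epsilon|^{c})$.*

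## 6. Conclusions

For a composite function with few components and many variables, the existence of the structure is enough to recover the evaluation complexity of smooth problems, up to logarithms. The outer function can be any Lipschitz function, and the method never has to see it or its arguments. Its irregularity contributes a term that does not depend on the dimension.

The result concerns evaluation counts with exact values. The constants are large, the scales in Algorithm 3.1 can become extremely small, and we make no claim about noisy evaluations or practical performance. We have not given an efficient construction of the deterministic samples, nor determined the best dependence on $\ell$ in the leading term. It also remains open whether the additive term $\epsilon^{-4}$ of the randomized bound can be reduced when $\ell$ is fixed.
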